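\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title[Risk-sensitive semi-Markov games: a short proof]
{Equilibria of Finite-State Irreducible Risk-sensitive Semi-Markov Games
with Bounded Sojourn Times: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence theorems of Bhabak and Saha for
two-player semi-Markov games with the risk-sensitive average criterion. The
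state space is finite, the admissible action sets are compact, the data are
continuous, the sojourn times are positive and uniformly bounded, and the
embedded chain is irreducible under every pair of stationary policies. Under
these assumptions the zero-sum game has a value and a stationary saddle point,
and the non-zero sum game has a stationary Nash equilibrium. Both results come
from one fixed point argument, in which the average cost serves as a
normalizing constant, and from optional stopping. The smallness condition on
the risk parameter in the original non-zero sum theorem is not needed.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives a common short proof of the two main results of Bhabak and
Saha \cite{BS} on risk-sensitive average semi-Markov games. The setting is
theirs: finitely many states, compact admissible action sets, continuous data,
positive and uniformly bounded sojourn times, and irreducibility under
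stationary policies. For the zero-sum game we solve the optimality equation and
obtain the value and a stationary saddle point. For the non-zero sum game we
solve the coupled optimality equations and obtain a stationary Nash
equilibrium. The latter result holds for every risk parameter $\theta>0$, so
Assumption~3 of \cite{BS}, which bounds $\theta$ in terms of return times, can
be deleted. The idea is as follows. Take a stationary pair and a probability
vector on the state space, and apply to this vector the one-step operator of
the optimality equation, with a trial average cost $g$. Since sojourn times are
positive, exactly one $g$ makes the result a probability vector again. We
update the vectors in this way and the policies by one-step best replies. A
fixed point of this update already solves the optimality equations.

Risk-sensitive control of Markov chains goes back to Howard and Matheson
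\cite{HM}. For discrete-time games with the average criterion, see
\cite{BG14,BR,CH} in the zero-sum case and \cite{BG18,WC,BPPS} in the non-zero
sum case. The semi-Markov control problem was treated in \cite{CCC}. The
zero-sum proof in \cite{BS} solves a family of discrete-time games by vanishing
discount, and then selects one member of the family by a continuity argument.
Chen and Guo \cite{CG} treat zero-sum semi-Markov games on compact state
spaces, a generality that we do not attempt. They use the nonlinear
Krein--Rutman theorem and the continuity of a spectral radius in a parameter.
For finite discrete-time games, a Krein--Rutman proof is given in
\cite[Proposition~3.1]{CGGZ}. In the non-zero sum case, \cite{BS} first solves
the control problem of each player against a fixed opponent, represents the
solution through return times, and proves that it is continuous in the
opponent's policy. Only then is a fixed point theorem applied. The same scheme
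is followed in \cite{BG18} and, for continuous-time chains under a Lyapunov
condition, in \cite{GGPP}. The proof below needs no discounted problem,
auxiliary discrete-time game, spectral radius, return time or best-response
control problem. The only equation solved before the fixed point theorem is
applied is a monotone equation in one real unknown.

Several ingredients are borrowed. Fixed points of one-step best replies were
used for discounted stochastic games by Fink \cite{Fink} and Takahashi
\cite{Tak}, and for irreducible risk-neutral games by Sobel \cite{Sobel}.
Carrying the continuation values as extra coordinates is a familiar device in
that literature. Mapping the simplex into itself, and then deducing positivity
from irreducibility, is the classical fixed point proof of the
Perron--Frobenius theorem \cite{DH}. Lemma~\ref{lem:tail} and
Proposition~\ref{prop:bound} are the verification argument of \cite{CCC,BS},
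written with optional stopping in place of an induction; we prove both in full.
Our contribution is to normalize by the average cost (Lemma~\ref{lem:norm}) and
to combine this with the best replies in a single fixed point
(Proposition~\ref{prop:fix}).

Section~2 sets up the zero-sum game. Section~3 contains the verification and
fixed point arguments and solves that game. Section~4 sets up the non-zero sum
game, and Section~5 derives its equilibrium theorem from the same two
arguments. Section~6 closes with comments on the assumptions.

\section{Zero-Sum Game Model}

The game is specified by the following data.
\begin{itemize}
\item A nonempty finite set $S$ of states.
\item Borel action spaces $A$ and $B$ for players 1 and 2, with nonempty
admissible subsets $A(i)$ and $B(i)$ at each $i\in S$. We put
$\K=\{(i,a,b): i\in S,\ a\in A(i),\ b\in B(i)\}$.
\item For $(i,a,b)\in\K$, an immediate cost $C(i,a,b)$ and a running cost
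$\rho_{(i,a,b)}(\cdot)$, both paid by player 1 to player 2.
\item For $(i,a,b)\in\K$, a sojourn time distribution $F_{i,a,b}$ with
$F_{i,a,b}(0)=0$, and a probability vector $(p_{ij}(a,b))_{j\in S}$.
\end{itemize}
Let $X_n$ be the state after $n$ jumps, $A_n$ and $B_n$ the actions chosen
there, and $S_n$ the ensuing sojourn time. Write $\xi_n=(X_n,A_n,B_n)$ and
\[
T_0=0,\qquad T_n=S_0+\dots+S_{n-1},\qquad N_t=\sup\{n\ge0:T_n\le t\}.
\]
The history at the $n$th jump is
$\mathcal H_n=(\xi_0,S_0,\dots,\xi_{n-1},S_{n-1},X_n)$, and
$\cF_n=\sigma(\mathcal H_n)$. For a compact metric space $Y$, we denote by
$\cP(Y)$ the probability measures on $Y$ with the weak topology.

\begin{definition}
A \emph{policy} of player 1 is a sequence $\pi^1=(\pi^1_n)_{n\ge0}$ of
stochastic kernels, where $\pi^1_n(\cdot\,|\,\eta)$ is a probability measure on
$A(i)$ for each $n$-step history $\eta$ ending in $i$. It is \emph{stationary}
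if this measure depends on $i$ only. Policies of player 2 are defined with
$B(i)$ in place of $A(i)$.
\end{definition}

Let $\Pi_m$ be the set of policies of player $m$. We identify the sets of
stationary policies with
\[
\Phi^1=\prod_{i\in S}\cP(A(i)),\qquad \Phi^2=\prod_{i\in S}\cP(B(i)),
\]
write $\phi^m_i$ for the $i$th component of $\phi^m\in\Phi^m$, and put
$\Phi=\Phi^1\times\Phi^2$.

\begin{assumption}\label{as:1}\mbox{}
\begin{itemize}
\item[(i)] The sets $A(i)$ and $B(i)$ are compact.
\item[(ii)] The functions $C(i,a,b)$ and $p_{ij}(a,b)$ are continuous on $\K$.
\item[(iii)] For some $\beta>0$ we have $F_{i,a,b}(\beta)=1$ on $\K$, and
$(i,a,b)\mapsto F_{i,a,b}$ is continuous from $\K$ to $\cP([0,\beta])$.
\item[(iv)] The function $\rho_{(i,a,b)}(s)$ is continuous on
$\K\times[0,\beta]$.
\end{itemize}
\end{assumption}

This is Assumption~1 of \cite{BS}, except that the continuity in (iii) is
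required there against all bounded measurable test functions. We need only
continuous ones.

An initial state $i$ and a pair $(\pi^1,\pi^2)$ determine a law
$\Prob_i^{\pi^1,\pi^2}$, with expectation $\E_i^{\pi^1,\pi^2}$, as follows.
Given $\cF_n$, the actions $A_n$ and $B_n$ are independent, with laws
$\pi^1_n(\cdot\,|\,\mathcal H_n)$ and $\pi^2_n(\cdot\,|\,\mathcal H_n)$. Given
$\cF_n$ and these actions, $S_n$ and $X_{n+1}$ are independent, with laws
$F_{\xi_n}$ and $(p_{X_nj}(A_n,B_n))_{j\in S}$.

The cost of the first $s$ units of a sojourn is
\begin{equation}\label{eq:c}
c(i,a,b,s)=C(i,a,b)+\int_0^s\rho_{(i,a,b)}(u)\,du .
\end{equation}
This function is continuous on the compact set $\K\times[0,\beta]$; let $\|c\|$
be its supremum norm. By Lemma~\ref{lem:tail} below, $N_t$ is almost surely
finite. The cost up to time $t$ is
\begin{equation}\label{eq:Ct}
\cC_t=\sum_{k=0}^{N_t-1}c(\xi_k,S_k)+c(\xi_{N_t},t-T_{N_t}).
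\end{equation}
Fix $\theta>0$. Player 1 minimizes, and player 2 maximizes,
\begin{equation}\label{eq:J}
J_\theta(i,\pi^1,\pi^2)=\limsup_{t\to\infty}\frac1{\theta t}
\log\E_i^{\pi^1,\pi^2}\big[e^{\theta\cC_t}\big].
\end{equation}

\begin{definition}
The game has \emph{value} $V$ if, for every $i\in S$,
\[
V(i)=\sup_{\pi^2\in\Pi_2}\inf_{\pi^1\in\Pi_1}J_\theta(i,\pi^1,\pi^2)
=\inf_{\pi^1\in\Pi_1}\sup_{\pi^2\in\Pi_2}J_\theta(i,\pi^1,\pi^2).
\]
A pair $(\pi^{*1},\pi^{*2})$ is then a \emph{saddle point equilibrium} if, for
every $i\in S$,
\[
\sup_{\pi^2\in\Pi_2}J_\theta(i,\pi^{*1},\pi^2)=V(i)
=\inf_{\pi^1\in\Pi_1}J_\theta(i,\pi^1,\pi^{*2}).
\]
\end{definition}

\section{Analysis of Zero-Sum Game}

For $g\in\R$, $v\in\R^S$, $\psi\in\cP(A(i))$ and $\varphi\in\cP(B(i))$, define
\begin{align*}
w_g(i,a,b)&=\int_0^\beta e^{\theta[c(i,a,b,s)-gs]}\,dF_{i,a,b}(s)>0,\\
Q_{g,v}(i,\psi,\varphi)&=\int_{A(i)}\int_{B(i)}w_g(i,a,b)
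\sum_{j\in S}p_{ij}(a,b)v(j)\,\varphi(db)\,\psi(da).
\end{align*}
For $\phi\in\Phi$ we abbreviate $Q_{g,v}(i,\phi^1_i,\phi^2_i)$ to
$Q_{g,v}(i,\phi)$.

The function $Q$ is affine in $\psi$ and in $\varphi$. Under
Assumption~\ref{as:1} it is jointly continuous in $(g,v,\psi,\varphi)$. Indeed,
if $f(x,y)$ is jointly continuous and $y$ ranges over a compact metric space,
then $x_n\to x$ implies $f(x_n,\cdot)\to f(x,\cdot)$ uniformly. Hence
$\int f(x,y)\,\mu(dy)$ is jointly continuous in $(x,\mu)$. Apply this to the
integrals in $s$, $b$ and $a$ in turn.

The optimality equation for $g\in\R$ and $h:S\to\R$ is
\begin{equation}\label{eq:opt}
e^{\theta h(i)}=\sup_{\varphi}\inf_{\psi}Q_{g,e^{\theta h}}(i,\psi,\varphi)
=\inf_{\psi}\sup_{\varphi}Q_{g,e^{\theta h}}(i,\psi,\varphi),\qquad i\in S.
\end{equation}
The second equality holds for all $(g,h)$ by the minimax theorem. We do not use
this fact, since our construction yields both equalities.

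\begin{theorem}\label{th:ver}
Let Assumption~\ref{as:1} hold and let $(g,h)$ solve \eqref{eq:opt}. Then the
game has the constant value $g$. The outer infimum and the outer supremum in
\eqref{eq:opt} are attained. If $\phi^{*1}_i$ attains the former and
$\phi^{*2}_i$ attains the latter for every $i$, then $(\phi^{*1},\phi^{*2})$ is
a saddle point equilibrium.
\end{theorem}

The proof rests on a tail estimate and a martingale bound.

\begin{lemma}\label{lem:tail}
Let Assumption~\ref{as:1} hold. For each $\alpha\in(0,1)$ there is $r>0$ such
that $\Prob_i^{\pi^1,\pi^2}(T_n\le t)\le e^{rt}\alpha^n$ for all
$i,\pi^1,\pi^2,n$ and $t$. In particular, $N_t<\infty$ almost surely.
\end{lemma}

\begin{proof}
The functions $(i,a,b)\mapsto\int e^{-rs}\,dF_{i,a,b}(s)$ are continuous on the
compact set $\K$, and they decrease to $0$ as $r\uparrow\infty$. By Dini's
theorem, one of them is bounded by $\alpha$. For this $r$, successive
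conditioning gives $\E_i^{\pi^1,\pi^2}[e^{-rT_n}]\le\alpha^n$. Now apply
Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:bound}
Let Assumption~\ref{as:1} hold, and let $g\in\R$ and $v:S\to(0,\infty)$. There
is a constant $K$ with the following property. Suppose that a pair
$(\pi^1,\pi^2)$ satisfies
\begin{equation}\label{eq:step}
Q_{g,v}\big(j,\pi^1_n(\cdot\,|\,\eta),\pi^2_n(\cdot\,|\,\eta)\big)\le v(j)
\end{equation}
for all $n$, all $j$ and all $n$-step histories $\eta$ ending in $j$. Then
\[
\frac1\theta\log\E_i^{\pi^1,\pi^2}\big[e^{\theta\cC_t}\big]\le gt+K,
\qquad i\in S,\ t>0.
\]
If \eqref{eq:step} holds with $\ge$ in place of $\le$, then the left-hand side
is at least $gt-K$.
\end{proposition}

\begin{proof}
Write $\E=\E_i^{\pi^1,\pi^2}$, put $\ell=\|c\|+|g|\beta$, and define
\[
Y_n=\sum_{k=0}^{n-1}\big[c(\xi_k,S_k)-gS_k\big],\qquad
M_n=e^{\theta Y_n}v(X_n).
\]
Then $M_0=v(i)$, $0<M_n\le e^{\theta\ell n}\max v$, and
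\[
\E[M_{n+1}\,|\,\cF_n]=e^{\theta Y_n}\,
Q_{g,v}\big(X_n,\pi^1_n(\cdot\,|\,\mathcal H_n),
\pi^2_n(\cdot\,|\,\mathcal H_n)\big).
\]
So $(M_n)$ is a supermartingale in the first case and a submartingale in the
second.

Fix $t$ and let $\tau=N_t+1$. Since $\{\tau>n\}=\{T_n\le t\}\in\cF_n$, this is
a stopping time, and it is almost surely finite. Lemma~\ref{lem:tail} with
$\alpha=e^{-\theta\ell}/2$ gives
\[
\E\big[M_n1_{\{\tau>n\}}\big]\le 2^{-n}e^{rt}\max v\longrightarrow0.
\]
By monotone convergence, $\E[M_\tau1_{\{\tau\le n\}}]\to\E[M_\tau]$. Hence
$\E[M_{\tau\wedge n}]\to\E[M_\tau]$. Optional stopping at the bounded times
$\tau\wedge n$ now gives $\E[M_\tau]\le v(i)$ in the first case and
$\E[M_\tau]\ge v(i)$ in the second.

Finally, \eqref{eq:Ct} shows that
\[
Y_\tau-(\cC_t-gt)=c(\xi_{N_t},S_{N_t})-c(\xi_{N_t},t-T_{N_t})-g(T_\tau-t).
\]
As $0<T_\tau-t\le\beta$, this has modulus at most $2\ell$. With
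$K=2\ell+\theta^{-1}\log(\max v/\min v)$ we therefore have
\[
e^{-\theta K}\frac{M_\tau}{v(i)}\le e^{\theta(\cC_t-gt)}
\le e^{\theta K}\frac{M_\tau}{v(i)}.
\]
Taking expectations proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ver}]
Put $v=e^{\theta h}$. The function
$\psi\mapsto\sup_\varphi Q_{g,v}(i,\psi,\varphi)$ is lower semicontinuous on a
compact set, so the outer infimum is attained. The outer supremum is attained
for the symmetric reason. By \eqref{eq:opt}, any such selectors satisfy
\begin{equation}\label{eq:saddle}
Q_{g,v}(i,\phi^{*1}_i,\varphi)\le v(i)\le Q_{g,v}(i,\psi,\phi^{*2}_i)
\qquad\text{for all } i,\psi,\varphi.
\end{equation}
Proposition~\ref{prop:bound} gives
$J_\theta(i,\phi^{*1},\pi^2)\le g\le J_\theta(i,\pi^1,\phi^{*2})$ for all $i$,
$\pi^1$ and $\pi^2$. Thus
\[
g\le\inf_{\pi^1}J_\theta(i,\pi^1,\phi^{*2})
\le\sup_{\pi^2}\inf_{\pi^1}J_\theta
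\le\inf_{\pi^1}\sup_{\pi^2}J_\theta
\le\sup_{\pi^2}J_\theta(i,\phi^{*1},\pi^2)\le g,
\]
and equality holds throughout.
\end{proof}

It remains to solve \eqref{eq:opt}. For this we add Assumption~2 of \cite{BS}.

\begin{assumption}\label{as:2}
For every $\phi\in\Phi$, the stochastic matrix
\[
P^\phi_{ij}=\int_{A(i)}\int_{B(i)}p_{ij}(a,b)\,\phi^2_i(db)\,\phi^1_i(da)
\]
is irreducible.
\end{assumption}

Let $\Delta=\{v\in[0,\infty)^S:\sum_iv(i)=1\}$. The next lemma is the main
observation of the paper.

\begin{lemma}\label{lem:norm}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For each
$(\phi,v)\in\Phi\times\Delta$ there is exactly one real number $g=G(\phi,v)$
such that
\[
\Gamma(\phi,v):=\big(Q_{g,v}(i,\phi)\big)_{i\in S}\in\Delta .
\]
The maps $G$ and $\Gamma$ are continuous. If $\Gamma(\phi,v)=v$, then $v(i)>0$
for all $i$.
\end{lemma}

\begin{proof}
Since $w_g>0$, for every $g$ we have $Q_{g,v}(i,\phi)\ge0$ and
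\begin{equation}\label{eq:pos}
Q_{g,v}(i,\phi)>0\iff\sum_{j\in S}P^\phi_{ij}v(j)>0 .
\end{equation}
An irreducible stochastic matrix has no zero column, so
$f(g,\phi,v):=\sum_iQ_{g,v}(i,\phi)$ is positive. The variable $g$ enters $Q$
only through the factor $e^{-\theta gs}$, and $F_{i,a,b}(0)=0$. Hence
\[
f(g,\phi,v)=\int_{(0,\beta]}e^{-\theta gs}\,\nu(ds)
\]
for a finite nonzero measure $\nu$ that does not depend on $g$. Thus $f$
decreases continuously and strictly from $\infty$ to $0$ as $g$ runs through
$\R$, and it equals $1$ at exactly one point $G(\phi,v)$.

For each $x\in\R$, the sets $\{G<x\}=\{f(x,\cdot,\cdot)<1\}$ and
$\{G>x\}=\{f(x,\cdot,\cdot)>1\}$ are open. So $G$ is continuous, and therefore
so is $\Gamma$.

Suppose that $\Gamma(\phi,v)=v$. By \eqref{eq:pos}, $v(j)>0$ and
$P^\phi_{ij}>0$ imply $v(i)>0$. Some coordinate of $v$ is positive, so by
irreducibility all are.
\end{proof}

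We use the Kakutani--Fan--Glicksberg theorem \cite{Fan,Gl} in the following
form. \emph{Let $Z$ be a nonempty compact convex subset of a locally convex
Hausdorff space. Let $\Psi$ assign to each $z\in Z$ a nonempty convex set
$\Psi(z)\subset Z$, and suppose that $\Psi$ has closed graph. Then
$z\in\Psi(z)$ for some $z\in Z$.} It applies to products of $\Phi$ with compact
convex subsets of Euclidean space. Indeed, for a compact metric space $Y$, the
set $\cP(Y)$ is convex and weak$^*$ compact in the dual of the space of
continuous functions on $Y$.

To serve both games at once, we state the fixed point argument for two cost
functions $c^1,c^2$ of the form \eqref{eq:c}. A superscript $m$ on $Q$, $G$ or
$\Gamma$ indicates that $c^m$ is used in place of $c$. A sign $\varepsilon$
records whether player 2 minimizes or maximizes.

\begin{proposition}\label{prop:fix}
Let Assumption~\ref{as:1} hold for both cost functions, let
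Assumption~\ref{as:2} hold, and let $\varepsilon\in\{1,-1\}$. There exist
$\phi\in\Phi$, $g^1,g^2\in\R$ and $v^1,v^2:S\to(0,\infty)$ such that, for every
$i\in S$,
\begin{itemize}
\item[(a)] $v^m(i)=Q^m_{g^m,v^m}(i,\phi)$ for $m=1,2$;
\item[(b)] $\phi^1_i$ minimizes $Q^1_{g^1,v^1}(i,\cdot,\phi^2_i)$ over
$\cP(A(i))$;
\item[(c)] $\phi^2_i$ minimizes $\varepsilon Q^2_{g^2,v^2}(i,\phi^1_i,\cdot)$
over $\cP(B(i))$.
\end{itemize}
If $c^1=c^2$, one can take $g^1=g^2$ and $v^1=v^2$.
\end{proposition}

\begin{proof}
Let $Z=\Phi\times\Delta\times\Delta$. Given $z=(\phi,v^1,v^2)\in Z$, put
$g^m=G^m(\phi,v^m)$. Let $\Psi(z)$ consist of all
$\tilde z=(\tilde\phi,\tilde v^1,\tilde v^2)\in Z$ such that, for all $i$,
$\psi\in\cP(A(i))$ and $\varphi\in\cP(B(i))$,
\begin{align*}
\tilde v^m&=\Gamma^m(\phi,v^m),\qquad m=1,2,\\
Q^1_{g^1,v^1}(i,\tilde\phi^1_i,\phi^2_i)&\le Q^1_{g^1,v^1}(i,\psi,\phi^2_i),\\
\varepsilon Q^2_{g^2,v^2}(i,\phi^1_i,\tilde\phi^2_i)
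&\le\varepsilon Q^2_{g^2,v^2}(i,\phi^1_i,\varphi).
\end{align*}
The minimizers of a continuous affine function on a nonempty compact convex set
form a nonempty convex set. So $\Psi(z)$ is nonempty and convex. By
Lemma~\ref{lem:norm} and the continuity of $Q^m$, both sides of each displayed
relation are continuous in $(z,\tilde z)$. So $\Psi$ has closed graph, and
hence a fixed point. At a fixed point the three relations are (a), (b) and (c),
and $v^1,v^2$ are positive by Lemma~\ref{lem:norm}.

If $c^1=c^2$, then $G^1=G^2$ and $\Gamma^1=\Gamma^2$. In that case $\Psi$ maps
the compact convex set $\{z\in Z:v^1=v^2\}$ into itself, and we take the fixed
point in this set.
\end{proof}

The zero-sum result of \cite{BS} (Theorems~1 and~3 there) follows.

\begin{theorem}\label{th:zs}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $\theta>0$. Then
\eqref{eq:opt} has a solution $(g,h)$. Consequently, the zero-sum game has
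value $g$ and a stationary saddle point equilibrium.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:fix} with $c^1=c^2=c$ and $\varepsilon=-1$. It
gives $g$, $v>0$ and a stationary pair satisfying \eqref{eq:saddle}. Hence
\[
\inf_\psi\sup_\varphi Q_{g,v}(i,\psi,\varphi)\le v(i)
\le\sup_\varphi\inf_\psi Q_{g,v}(i,\psi,\varphi).
\]
Since $\sup\inf\le\inf\sup$, equation \eqref{eq:opt} holds with
$h=\theta^{-1}\log v$. Theorem~\ref{th:ver} gives the rest.
\end{proof}

\section{Non-zero Sum Game Model}

The dynamics and the policies are those of Section~2. Player $m$ now pays an
immediate cost $C^m$ and a running cost $\rho^m$. The model of \cite{BS} is the
case $C^1=C^2=0$. Define $c^m$, $\cC^m_t$ and $J^m_\theta$ by \eqref{eq:c},
\eqref{eq:Ct} and \eqref{eq:J}, with $(C^m,\rho^m)$ in place of $(C,\rho)$.
Player $m$ seeks to minimize $J^m_\theta$. Assumption~\ref{as:1} is understood
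to hold for the costs of both players.

\begin{definition}
A pair $(\pi^{*1},\pi^{*2})\in\Pi_1\times\Pi_2$ is a \emph{Nash equilibrium}
if, for all $i\in S$, $\pi^1\in\Pi_1$ and $\pi^2\in\Pi_2$,
\[
J^1_\theta(i,\pi^{*1},\pi^{*2})\le J^1_\theta(i,\pi^1,\pi^{*2}),\qquad
J^2_\theta(i,\pi^{*1},\pi^{*2})\le J^2_\theta(i,\pi^{*1},\pi^2).
\]
\end{definition}

\section{Analysis of Non-Zero Sum Game}

No further preparation is required. The following theorem contains Theorem~6 of
\cite{BS}.

\begin{theorem}\label{th:nash}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $\theta>0$. There exist
$g^1,g^2\in\R$, functions $y^1,y^2:S\to\R$ and a pair
$\phi^*=(\phi^{*1},\phi^{*2})\in\Phi$ such that, with $v^m=e^{\theta y^m}$ and
for every $i\in S$,
\begin{align}
e^{\theta y^1(i)}&=\min_{\psi\in\cP(A(i))}Q^1_{g^1,v^1}(i,\psi,\phi^{*2}_i)
=Q^1_{g^1,v^1}(i,\phi^*),\label{eq:n1}\\
e^{\theta y^2(i)}&=\min_{\varphi\in\cP(B(i))}
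Q^2_{g^2,v^2}(i,\phi^{*1}_i,\varphi)
=Q^2_{g^2,v^2}(i,\phi^*).\label{eq:n2}
\end{align}
For any solution of this system, $\phi^*$ is a Nash equilibrium, and
$J^m_\theta(i,\phi^{*1},\phi^{*2})=g^m$ for all $i\in S$ and $m=1,2$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:fix} with $\varepsilon=1$ gives \eqref{eq:n1} and
\eqref{eq:n2}, with $y^m=\theta^{-1}\log v^m$.

Now take any solution, and apply Proposition~\ref{prop:bound} to $c^1$, $g^1$
and $v^1$. By \eqref{eq:n1}, every pair $(\pi^1,\phi^{*2})$ satisfies
\eqref{eq:step} with $\ge$, and the pair $(\phi^{*1},\phi^{*2})$ satisfies it
with equality. Hence
\[
J^1_\theta(i,\phi^{*1},\phi^{*2})=g^1\le J^1_\theta(i,\pi^1,\phi^{*2}),
\qquad i\in S,\ \pi^1\in\Pi_1.
\]
The same argument applied to \eqref{eq:n2} gives
$J^2_\theta(i,\phi^{*1},\phi^{*2})=g^2\le J^2_\theta(i,\phi^{*1},\pi^2)$ for
all $i\in S$ and $\pi^2\in\Pi_2$.
\end{proof}

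\begin{remark}
Assumption~3 of \cite{BS} asks for a number $R\ge e^{2\theta\beta M_\rho}$ such
that $\E_i^{\phi^1,\phi^2}[R^{\tau^*}]$ is bounded over all states and
stationary pairs. Here $M_\rho$ is the largest modulus of the running costs,
and $\tau^*$ is the first return time of $(X_n)$ to a fixed state. This is a
real restriction. With two states and $p_{ij}\equiv\frac12$, the expectation
equals $\sum_{n\ge1}(R/2)^n$, so the assumption forces
$2\theta\beta M_\rho<\log2$. Theorem~\ref{th:nash} has no such condition.
\end{remark}

\section{Conclusion}

Under Assumptions~\ref{as:1} and~\ref{as:2}, both existence theorems of
\cite{BS} follow, for every $\theta>0$, from one fixed point and one martingale
bound. Irreducibility enters only in Lemma~\ref{lem:norm}, where it makes the
normalization possible and the fixed vectors positive. Finiteness of $S$ makes
$\Delta$ compact and keeps a positive vector bounded away from zero. The bound
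on the sojourn times keeps $Q$ finite for every $g$ and controls the overshoot
$T_{N_t+1}-t$. The argument does not address infinite state spaces or unbounded
sojourn times.

\end{document}
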